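# Local Exact Linearization of HVDC Transmission Systems: The Role of Reactive Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outputs commonly used to control high-voltage direct-current (HVDC) systems have zero dynamics that are slow or, for one direction of the power flow, unstable. This paper asks whether the network has an output with no zero dynamics at all, that is, whether it can be exactly linearized by feedback. The question is answered locally, at every equilibrium with positive DC voltages, for the averaged model of any connected network of two or more voltage source converters and $RL$ lines. Duty cycles are unconstrained, and circulating currents that no control can reach are set aside. There are three results. First, a linearizing dynamic feedback exists if and only if the linear approximation is controllable, which fails only under an explicit resonance. Second, static feedback suffices when every station exchanges reactive power, but never when two or more operate at unity power factor. Third, if all reactive currents are held constant, no feedback, static or dynamic, linearizes the network. The first result rests on a general method for inputs that enter a system through their squares. The compensator it yields is centralized and of high order.

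**Keywords:** multi-terminal HVDC systems; zero dynamics; dynamic feedback linearization; flatness singularities; reactive power.

## 1. Introduction

A multi-terminal HVDC system consists of AC/DC converters joined by DC lines. The lines are linear and the converters are not. Each converter has two controls, one usually assigned to the active power or the DC voltage, and the other to the reactive power.

Zonetti, Ortega and Benchaib [1] proved that a decentralized PI controller acting on a passive output globally stabilizes such a network. They also traced the limitations of this and other inner loops to the zero dynamics of a single converter. For the passive output these dynamics decay at a rate set by the converter losses, which is very small. For the current and voltage outputs, used in input-output linearizing designs such as [2, 3], they can be unstable. Later work [4] improves the performance by adding a leakage to the integrator, while keeping the passive output.

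It is natural to ask whether the zero dynamics are due to these choices of output or to the network itself. For one converter the answer is known: it is differentially flat [5], with the stored energy and the reactive current as flat output [6, 7]. Flatness of some interconnections of DC/DC converters is studied in [8]. The question does not appear to have been considered for the network of [1], and it turns out that the single-converter answer does not extend to it.

The difficult case is the usual one, in which several stations operate at unity power factor. The model is then linearizable at almost every nearby state, but the linearizing coordinates are singular at the equilibrium. The standard passage from a flat output to a linearizing feedback [5] is unavailable at such a point. Controllability of the linear approximation is necessary for a singularity to be removable [9, 10], but it does not imply linearizability in general [11, 12].

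The contributions are listed below. All are local, and those on the network hold under the assumptions and the reduction of Section 2.

**(C1)** The equilibria with an uncontrollable linear approximation are characterized by an explicit resonance condition.

**(C2)** At every other equilibrium the network is exactly linearizable by regular dynamic feedback, whatever its size, topology and power factors.

**(C3)** The tool behind (C2) applies to general smooth systems. Suppose that a system is static feedback linearizable, and that some inputs, which vanish at the equilibrium, are replaced by squares. If the remaining inputs control the linear approximation, the new system is dynamic feedback linearizable. The strategy is inspired by Banecki's theorem on retract rational varieties [13].

**(C4)** A necessary and sufficient condition for static linearization is given. It fails whenever two stations operate at unity power factor.

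**(C5)** With all reactive currents held constant, linearization is impossible. Reactive power must therefore be used during transients, even when none is wanted in steady state.

Section 2 presents the model and the problem, and Section 3 treats (C1). The main results (C2) and (C3) are proved in Section 4. Section 5 contains (C4), (C5) and the benchmark of [1]. Section 6 concludes.

**Notation.** The subscript $k$ refers to the $k$-th station, and $(\cdot)^\star$ denotes an equilibrium value. The symbol $\mathrm{col}$ stacks its arguments. Smooth means $C^\infty$. Ideal membership and congruences for vectors are understood entrywise.

## 2. Modeling and Problem Formulation

### 2.1. Model and assumptions

In co-energy variables, the model of [1] with $n$ stations and $\ell$ lines is

$$
\begin{aligned}
L_k\,\dot i_{d,k}&=-R_ki_{d,k}+L_k\omega_ki_{q,k}-v_ku_{d,k}+V_k,\\
L_k\,\dot i_{q,k}&=-L_k\omega_ki_{d,k}-R_ki_{q,k}-v_ku_{q,k},\\
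C_k\,\dot v_k&=i_{d,k}u_{d,k}+i_{q,k}u_{q,k}-G_kv_k-i_{dc,k},\\
L_L\,\dot i_L&=-R_Li_L+M^\top v,\qquad i_{dc}=Mi_L .
\end{aligned}\tag{2.1}
$$

Here $i_k=\mathrm{col}(i_{d,k},i_{q,k})$ is the AC current, $v_k$ the DC voltage and $V_k$ the constant AC voltage. The duty cycles $u_{d,k},u_{q,k}$ are the controls, $i_L\in\mathbb R^\ell$ collects the line currents, and $M$ is the incidence matrix. The following is assumed throughout.

- **(A1)** The graph is connected, has no self-loops, and $n\ge2$.
- **(A2)** $L_k,C_k,V_k>0$ and $R_k,G_k\ge0$. The matrices $L_L,R_L$ are diagonal and positive definite.
- **(A3)** The duty cycles are unconstrained, and $x^\star$ is an assignable equilibrium (an equilibrium for some constant control) with all $v_k^\star>0$.

The reactive power of station $k$ is $V_ki_{q,k}$. The set of stations at *unity power factor* is
$$\mathcal N:=\{k:\ i_{q,k}^\star=0\}.$$

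### 2.2. Circulating currents

Define
$$\mathcal C:=\sum_{\lambda>0}\big(\ker M\cap\ker(R_L-\lambda L_L)\big),$$
and let $\mathcal J$ be its orthogonal complement for the inner product $a^\top L_Lb$. The space $\mathcal C$ is zero unless some cycle consists of lines with equal time constants.

**Lemma 2.1.** *The $\mathcal C$-component of $i_L$ obeys an autonomous, exponentially stable linear equation and does not affect the other variables. On $\mathcal J$, the line equation is controllable from $v$.*

*Proof.* The matrix $L_L^{-1}R_L$ is self-adjoint and positive for this inner product. It preserves $\mathcal C$, hence also $\mathcal J$. Since $M\mathcal C=0$, the range of $L_L^{-1}M^\top$ lies in $\mathcal J$, and $i_{dc}$ depends only on the $\mathcal J$-component. This proves the first claim.

An eigenvector in $\mathcal J$ orthogonal to that range would lie in $\ker M$, hence in $\mathcal C\cap\mathcal J=0$. The Hautus test gives the second claim. ∎

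From now on, *the network* means (2.1) with $i_L\in\mathcal J$.

### 2.3. Energy coordinates

The stored energy $H_k:=\frac12(L_k|i_k|^2+C_kv_k^2)$ satisfies

$$\dot H_k=p_k:=V_ki_{d,k}-R_k|i_k|^2-G_kv_k^2-v_ki_{dc,k}.\tag{2.2}$$

Put $\xi:=\mathrm{col}(H,i_L)$ and $i:=\mathrm{col}(i_k)$. For positive voltages, $(\xi,i)$ are coordinates, with
$$v_k=\sqrt{(2H_k-L_k|i_k|^2)/C_k},$$
and $\mu:=di/dt$ may be taken as the input. The network is therefore static feedback equivalent to

$$\dot\xi=F(\xi,i):=\mathrm{col}\big(p,\ L_L^{-1}(M^\top v-R_Li_L)\big),\qquad \frac{di}{dt}=\mu.\tag{2.3}$$

Note that $F$ depends on each reactive current only through its square.

### 2.4. Exact linearization

Consider a smooth system

$$\dot x=f(x,u),\qquad x\in\mathbb R^d,\quad u\in\mathbb R^m,\quad f(x^\star,u^\star)=0.\tag{2.4}$$

**Definition 2.2.** Let $\dot\zeta=a(x,\zeta,\nu)$, $u=b(x,\zeta,\nu)$ be a smooth compensator defined near $(x^\star,0,0)$, where $a=0$ and $b=u^\star$. It is *linearizing* if, in local coordinates $z=\Phi(x,\zeta)$ centered at $(x^\star,0)$, the closed loop is a controllable linear system $\dot z=Az+B\nu$.

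It is *regular* if $\nu\in\mathbb R^m$ and the linearized transfer matrix from $\nu$ to $u$ has a determinant that is not identically zero. It is *static* if $\zeta$ is absent and $\partial b/\partial\nu$ is invertible.

The Brunovský outputs of the linearized closed loop are functions of $(x,\zeta)$ with no zero dynamics [14].

## 3. Controllable Equilibria

For $k\in\mathcal N$ with $i_{d,k}^\star\ne0$, let
$$s_k:=\frac1{L_k}\Big(\frac{V_k}{i_{d,k}^\star}-2R_k\Big).$$
This is the eigenvalue of the zero dynamics found in [1] for the DC voltage output. For every $k$, let
$$Y_k(s):=C_ks+2G_k+i_{dc,k}^\star/v_k^\star.$$

The equilibrium is called *resonant* if there are $s<0$, $\beta\in\mathcal J$ and a nonzero $a\in\mathbb R^n$, supported on the stations $k\in\mathcal N$ with $s_k=s$, such that

$$M^\top a+(sL_L+R_L)\beta=0,\qquad (M\beta)_k=Y_k(s)a_k\quad\text{for all }k.\tag{3.1}$$

**Proposition 3.1.** *The linear approximation of the network at $x^\star$ is controllable if and only if $x^\star$ is not resonant. This holds, in particular, if there are no parallel lines and the negative $s_k$ are distinct from one another and from the eigenvalues of $-L_L^{-1}R_L$.*

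*Proof.* The integrators in (2.3) do not affect controllability, so the Hautus test can be applied to $\dot\xi=F$. The deviations $(\tilde i,\tilde v)$ may be used as unknowns in place of $(\tilde i,\tilde H)$. The linearized equations are
$$
\frac{[(L_ks+2R_k)i_{d,k}^\star-V_k]\,\tilde i_{d,k}+(L_ks+2R_k)i_{q,k}^\star\,\tilde i_{q,k}}{v_k^\star}+Y_k(s)\tilde v_k+(M\tilde i_L)_k=0,
$$
$$(sL_L+R_L)\tilde i_L-M^\top\tilde v=0 .$$

A left null vector at $s\in\mathbb C$ is a pair $(a,\beta)$, with $\beta$ in the complexification of $\mathcal J$, that satisfies (3.1) and
$$a_k[(L_ks+2R_k)i_{d,k}^\star-V_k]=0,\qquad a_k(L_ks+2R_k)i_{q,k}^\star=0 .$$
The first equation of (3.1) holds because its left side lies in $L_L\mathcal J$ and annihilates $\mathcal J$.

If $a=0$, then $\beta=0$, since $\mathcal C\cap\mathcal J=0$. If $a_k\neq0$, the last two equations say exactly that $k\in\mathcal N$, $i_{d,k}^\star\ne0$ and $s=s_k$. Thus $s$ is real, and $(a,\beta)$ can be taken real.

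It remains to exclude $s\ge0$. From (3.1),
$$\sum_kY_k(s)a_k^2+\beta^\top(sL_L+R_L)\beta=0 .$$
If $s=s_k\ge0$, then $i_{d,k}^\star>0$ and $V_k\ge2R_ki_{d,k}^\star$. Using $p_k^\star=0$,
$$Y_k(s)=C_ks+G_k+i_{d,k}^\star(V_k-R_ki_{d,k}^\star)/(v_k^\star)^2>0,$$
which contradicts the previous identity.

Under the sufficient condition, a resonant $a$ would be supported on one station $k$. Then $\beta=-(sL_L+R_L)^{-1}M^\top a$ is nonzero exactly on the lines incident to $k$. A neighbor $l$ of $k$ meets exactly one of these lines, so $(M\beta)_l\ne0$ although $a_l=0$. This contradicts (3.1). ∎

## 4. Main Result: Linearization by Dynamic Feedback

The compensator is obtained from a formula that turns arbitrary signals into exact trajectories. Subsections 4.1 and 4.2 concern general systems, and Subsection 4.3 returns to the network.

### 4.1. Retractions

For (2.4), put $y=(x,u)$. Let $\mathcal A$ be the ring of germs, at $(y^\star,0,0,\dots)$, of smooth functions of finitely many of the independent variables $y,\dot y,\ddot y,\dots$. The value of a germ at this point is its *nominal value*. The total time derivative is denoted by $D$. Every $D\varphi$ has nominal value zero.

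An ideal is *differential* if it is stable under $D$, and $\langle\varphi\rangle$ is the differential ideal generated by the entries of $\varphi$. For a vector $W$ of germs with nominal value $y^\star$, the germ $\varphi[W]$ is obtained by substituting $W,DW,\dots$ for $y,\dot y,\dots$. By Hadamard's lemma, if $W\equiv W'$ modulo a differential ideal, then $\varphi[W]\equiv\varphi[W']$ modulo the same ideal.

**Definition 4.1.** Let $e:=Dx-f(x,u)$. A *retraction* of (2.4) is a vector of germs $\rho=(X,U)$ such that
$$\rho\equiv y \pmod{\langle e\rangle},\qquad e[\rho]=0 .$$

A retraction maps every signal that is close enough to $y^\star$, together with finitely many derivatives, to a solution. It leaves the signal unchanged on any interval where it is already a solution.

The next lemma is the classical algebraic inversion of a controllable time-varying system; see [15, 16].

**Lemma 4.2.** *Let $A$ (of size $d\times d$) and $B$ be matrices over $\mathcal A$ whose nominal values form a controllable pair. For every $E\in\mathcal A^d$, the equation*
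$$D\chi-A\chi-B\upsilon=E$$
*has a solution $(\chi,\upsilon)$ in the ideal generated by $E,DE,\dots,D^dE$.*

*Proof.* Let $B_0=B$ and $B_{j+1}=AB_j-DB_j$. For any vector $c$,
$$B_{j+1}c=-(D-A)(B_jc)+B_jDc .$$
By induction, the equation with right side $B_jc$ has a solution in the ideal generated by $c,\dots,D^jc$.

The nominal value of $[B_0\ \cdots\ B_{d-1}]$ is the Kalman matrix, so this matrix has a right inverse over $\mathcal A$. Hence $E=\sum_{j<d}B_jc_j$, with each $c_j$ in the ideal generated by $E$. Adding the corresponding solutions proves the claim. ∎

**Lemma 4.3.** *Controllable linear systems have a retraction. The existence of a retraction is preserved by static feedback equivalence and by adding integrators at the inputs.*

*Proof.* For a linear system, apply Lemma 4.2 with $E=e$ and take $\rho=y-(\chi,\upsilon)$.

A static equivalence induces a ring isomorphism that commutes with $D$ and multiplies $e$ by an invertible matrix. It therefore carries retractions to retractions.

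Finally, if $(X,U)$ is a retraction of (2.4), then $(X,U,DU)$ is a retraction of $\dot x=f(x,u)$, $\dot u=\mu$. ∎

**Lemma 4.4.** *A system with a retraction has a regular linearizing compensator.*

*Proof.* Choose $r\geq1$ so that $(X,U)$ depends only on $z:=(y-y^\star,\dot y,\dots,y^{(r-1)})$. With $\nu:=y^{(r)}$, this vector obeys a chain of integrators $\dot z=A_0z+B_0\nu$, and $e[\rho]=0$ reads
$$\frac{\partial X}{\partial z}(A_0z+B_0\nu)=f(X(z),U(z)).\tag{4.1}$$

For $x$ near $x^\star$, let $\sigma(x)$ be the initial value of $z$ along the solution that starts at $x$ with $u\equiv u^\star$. Then $X(\sigma(x))=x$, so $X$ is a submersion at $0$. Choose a matrix $T$ such that $z\mapsto(X(z),Tz)$ is a local diffeomorphism, with inverse $\Phi$. By (4.1), the compensator
$$\dot\zeta=T\big(A_0\Phi(x,\zeta)+B_0\nu\big),\qquad u=U(\Phi(x,\zeta))$$
yields the closed loop $\dot z=A_0z+B_0\nu$.

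This compensator has $d+m$ inputs, and their number must be reduced to $m$. Let $(A^\star,B^\star)$ be the linear approximation of (2.4). Since $U\equiv u \pmod{\langle e\rangle}$, the linearization of $U$ is a polynomial matrix
$$\hat U(s)=[\,0\ \ \mathbb I_m\,]+\Gamma(s)[\,s\mathbb I_d-A^\star\ \ {-B^\star}\,].$$
Multiplying it on the right by $\mathrm{col}((s\mathbb I_d-A^\star)^{-1}B^\star,\mathbb I_m)$ gives $\mathbb I_m$. Thus the transfer matrix $s^{-r}\hat U(s)$ from $\nu$ to $u$ has rank $m$.

Set $\nu=K_1z+K_2\bar\nu$ with $\bar\nu\in\mathbb R^m$. Controllability and regularity are both Zariski-open conditions on $(K_1,K_2)$. Regularity holds for $K_1=0$ when $K_2$ selects $m$ independent columns of $\hat U$. Controllability can be achieved by Heymann's lemma [17]: if $(A_0,B_0)$ is controllable and $b\ne0$ is in the range of $B_0$, then $(A_0+B_0K_1,b)$ is controllable for some $K_1$. A generic pair therefore satisfies both conditions. ∎

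### 4.2. Inputs that enter through their squares

Consider two smooth systems, with scalar inputs $w$ and $q$ that vanish at the equilibrium:
$$\Sigma_0:\ \dot x=f(x,u,w),\qquad\qquad \Sigma_1:\ \dot x=f(x,u,q^2).$$

**Assumption 4.5.** $\Sigma_0$ has a retraction $\rho_0$, and the pair $(\partial f/\partial x,\partial f/\partial u)$ is controllable at $(x^\star,u^\star,0)$.

The aim is to modify $\rho_0$ until its $w$-component is the square of a smooth germ. In this subsection $\mathcal A$ is the ring of $\Sigma_1$. A *triple* is a vector $W=(X,U,\Omega)$ of germs with nominal value $(x^\star,u^\star,0)$. Its *residual* is $DX-f(X,U,\Omega)$, and it is a *solution* if the residual is zero.

**Lemma 4.6.** *Let Assumption 4.5 hold. Let $\delta\in\mathcal A$ have nominal value zero, and let $J$ be a differential ideal, possibly $\mathcal A$ itself. If the residual of a triple $W$ lies in $J\cap\langle\delta\rangle$, there is a solution $W'=(X',U',\Omega')$ with*
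$$W'\equiv W\pmod{J\cap\langle\delta\rangle},\qquad \Omega'-\Omega\in\delta^2J .$$

*Proof.* Let $I_r$ be the ordinary ideal generated by $\delta,D\delta,\dots,D^r\delta$. The Leibniz rule gives
$$D(I_r^N)\subset I_{r+1}^N\cap I_r^{N-1}.\tag{4.2}$$
The triple is corrected finitely many times, and $E$ denotes its current residual. All corrections lie in $J\cap\langle\delta\rangle$, so nominal values never change. The component $\Omega$ is changed only in Step 3.

*Step 1. There is an $r$ such that, for any prescribed $N$, one can achieve $E\in JI_r^N$.*

Apply Lemma 4.2 with $A=\partial f/\partial x$ and $B=\partial f/\partial u$ evaluated at the current triple, and subtract $(\chi,\upsilon)$ from $(X,U)$. This is a Newton step. If $E,\dots,D^dE$ lie in an ideal $\mathfrak a$, then so does the correction. By Taylor's formula, the new residual lies in $\mathfrak a^2$.

Initially $E\in J\cap I_{r_0}$ for some $r_0$. By the inclusion $D(I_r^N)\subset I_{r+1}^N$, after $j$ steps
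$$E\in J\cap I_{r_0+jd}^{2^j}.$$
Choose $j$ with $2^j>2d$, and fix $r:=r_0+jd$.

From here on use the other inclusion in (4.2). If $E\in J\cap I_r^N$ with $N>2d$, a step with $\mathfrak a=J\cap I_r^{N-d}$ gives a residual in
$$I_r^{2(N-d)}\cap JI_r^{N-d}.$$
Since $2(N-d)>N$, the exponent grows without bound while $r$ stays fixed.

*Step 2. If $r\ge1$ and $E\in JI_r^{2N}$, corrections of $X$ alone achieve $E\in JI_{r-1}^N$.*

It suffices to show that, for $j\ge0$ and $t\ge2$, a residual in $JI_{r-1}^jI_r^t$ can be moved into
$$\mathfrak b:=JI_{r-1}^{j+1}I_r^{t-2},$$
and to apply this $N$ times.

Put $a=D^{r-1}\delta$ and $b=Da$. Modulo $\mathfrak b$, each entry of $E$ is a finite sum of terms $c\,\pi a^hb^t$. Here $c\in J$, and $\pi$ is a monomial of degree $j-h$ in $\delta,\dots,D^{r-2}\delta$, with $\pi=1$ if $r=1$. For each such term define
$$P:=\frac{c\,\pi\,a^{h+1}b^{t-1}}{h+1}\in\mathfrak b .$$
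Then
$$DP-c\,\pi a^hb^t=\frac{a^{h+1}b^{t-2}}{h+1}\Big(b\,\pi\,Dc+b\,c\,D\pi+(t-1)\,c\,\pi\,Db\Big).$$
The right side lies in $\mathfrak b$, because $Dc\in J$ and $D\pi\in I_{r-1}^{j-h}$.

Summing gives a vector $\Pi\in\mathfrak b$ with $D\Pi\equiv E\pmod{\mathfrak b}$. Replacing $X$ by $X-\Pi$ produces the residual
$$E-D\Pi+f(X,U,\Omega)-f(X-\Pi,U,\Omega)\in\mathfrak b .$$

*Step 3. Removal of the residual.*

Use Step 1 with exponent $2^rN$, and then Step 2 a total of $r$ times. This yields a triple $\hat W$ with residual $E\in\delta^NJ$, for any prescribed $N$.

The retraction $\rho_0$ differs from the identity by a combination of the residual and its derivatives up to some fixed order $r_1$. Hence $W':=\rho_0[\hat W]$ is a solution, and
$$W'-\hat W\in\delta^{N-r_1}J.$$
Taking $N=r_1+2$ completes the proof. ∎

The lemma is now used twice. The matching of two congruences between these uses is modeled on the algebraic argument of [13].

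**Proposition 4.7.** *Under Assumption 4.5, $\Sigma_1$ has a retraction.*

*Proof.* Let $e:=Dx-f(x,u,q^2)$. The triple $W_0:=\rho_0[x,u,q^2]$ is a solution congruent to $(x,u,q^2)$ modulo $\langle e\rangle$. In particular $\Omega_0=q^2+\varepsilon$ with $\varepsilon\in\langle e\rangle$.

The residual of $W_0+(0,0,q)$ is divisible by $q$. Lemma 4.6, with $J=\mathcal A$ and $\delta=q$, gives a solution $W_1\equiv W_0\pmod{\langle q\rangle}$ such that, for some $c\in\mathcal A$,
$$\Omega_1=\Omega_0+q+cq^2=\gamma q+\varepsilon,\qquad\gamma:=1+q+cq .$$
The germ $\gamma$ is invertible. Define
$$Q:=\Omega_1/\gamma=q+\varepsilon/\gamma .$$
Then $Q\equiv q\pmod{\langle e\rangle}$, so $\langle q\rangle\subset\langle e\rangle+\langle Q\rangle$. It follows that
$$(X_1,U_1)-(x,u)=\eta_1+\eta_2,\qquad\eta_1\in\langle e\rangle,\quad\eta_2\in\langle Q\rangle .$$

The triple $W_2:=\big((x,u)+\eta_1,\ Q^2\big)$ satisfies
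$$W_2\equiv(x,u,q^2)\pmod{\langle e\rangle},\qquad W_2\equiv W_1\pmod{\langle Q\rangle}.$$
The second congruence uses $\Omega_1=\gamma Q$. The residuals of the two right sides are $e$ and $0$, so the residual of $W_2$ lies in $\langle e\rangle\cap\langle Q\rangle$.

Lemma 4.6, with $J=\langle e\rangle$ and $\delta=Q$, now gives a solution $W_3\equiv W_2\pmod{\langle e\rangle}$ with
$$\Omega_3=Q^2(1+\eta),\qquad\eta\in\langle e\rangle .$$
Since $\eta$ has nominal value zero, $\hat Q:=Q\sqrt{1+\eta}$ is a smooth germ. It satisfies $\hat Q^2=\Omega_3$ and $\hat Q\equiv q\pmod{\langle e\rangle}$. Therefore $(X_3,U_3,\hat Q)$ is a retraction of $\Sigma_1$. ∎

Applying the proposition to one input at a time, together with Lemmas 4.3 and 4.4, proves (C3).

### 4.3. Application to the network

**Proposition 4.8.** *Under (A1)–(A3), the following statements about the network at $x^\star$ are equivalent.*

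1. *The equilibrium is not resonant.*
2. *There is a retraction.*
3. *There is a regular linearizing compensator.*
4. *There is a linearizing compensator.*

*Proof.* Lemma 4.4 gives 2 ⇒ 3, and 3 ⇒ 4 is trivial. If the closed loop is a controllable linear system, the linear approximation of the plant is controllable. Thus Proposition 3.1 gives 4 ⇒ 1.

For 1 ⇒ 2, replace each $i_{q,k}^2$ in $\dot\xi=F(\xi,i)$ by an independent real input $w_k$, allowed to be negative. At fixed $\xi$,
$$\det\frac{\partial(p_k,v_k)}{\partial(i_{d,k},w_k)}=-\frac{V_kL_k}{2C_kv_k}\ne0 .\tag{4.3}$$
Hence $(p,v)$ can be taken as the input of this relaxed system, which becomes
$$\dot H=p,\qquad L_L\dot i_L=-R_Li_L+M^\top v .\tag{4.4}$$
This system is linear and, by Lemma 2.1, controllable. By Lemma 4.3, the relaxed system has a retraction.

Now restore $w_k=i_{q,k}^2$, one station at a time. For $k\notin\mathcal N$ this is an invertible change of input.

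For $k\in\mathcal N$ use Proposition 4.7. To check Assumption 4.5, note that the linear approximation of $\dot\xi=F$ is controllable by Proposition 3.1, and that the currents $i_{q,l}$ with $l\in\mathcal N$ do not appear in it. The direct currents and the reactive currents outside $\mathcal N$ therefore control it, and these inputs are available at every stage.

Thus $\dot\xi=F$ has a retraction. Lemma 4.3 transfers it to (2.3), and then to the network. ∎

**Remark 4.9.** The retraction is a dynamic counterpart of the references calculator of [1]. That calculator produces equilibria. The retraction turns any schedule close enough to the equilibrium, together with finitely many derivatives, into an exact trajectory with its duty cycles. No differential equation is integrated, and the schedule is unchanged on intervals where it rests at an equilibrium.

## 5. Limitations of Simpler Controllers

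The construction above uses a dynamic compensator and lets the reactive currents vary. This section shows that the first is necessary when two stations operate at unity power factor, and that the second is always necessary.

### 5.1. Static feedback

Define
$$\kappa_k:=V_k-2R_ki_{d,k}^\star+\big(2G_kv_k^\star+i_{dc,k}^\star\big)\frac{L_ki_{d,k}^\star}{C_kv_k^\star}.$$
For a lossless converter, $p_k^\star=0$ gives $\kappa_k\ge V_k>0$.

**Proposition 5.1.** *Under (A1)–(A3), the network is linearizable by static feedback at $x^\star$ if and only if either $\mathcal N=\emptyset$, or $\mathcal N=\{k\}$ and $\kappa_k\ne0$.*

*Proof.* By (4.3),
$$\det\frac{\partial(p_k,v_k)}{\partial(i_{d,k},i_{q,k})}=-\frac{V_kL_ki_{q,k}}{C_kv_k}.$$
For $k\in\mathcal N$, the second column of this Jacobian vanishes at $x^\star$, and its first row is $(\kappa_k,0)$.

If $\mathcal N=\emptyset$, then $(\xi,p,v)$ are coordinates and $(\dot p,\dot v)$ can be taken as inputs. The result is (4.4) with integrators added, which is linear and controllable.

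If $\mathcal N=\{k\}$ and $\kappa_k\ne0$, replace $v$ in these coordinates by $i_{q,k}$ and the differences $v_l-v_k$, $l\neq k$. These are again coordinates: at fixed $\xi$, the pair $(p_k,i_{q,k})$ locally determines $i_k$, hence $v_k$, and then each pair $(p_l,v_l)$ determines $i_l$. Since $M^\top v$ depends only on the differences, the same argument applies.

Conversely, static linearizability requires that the input vector fields and their brackets with the drift span a distribution of constant rank [14, 18]. For (2.3), this rank is
$$2n+\operatorname{rank}\frac{\partial(p,M^\top v)}{\partial i}.$$
The second term equals $2n-1$ on the dense set where all reactive currents are nonzero. At $x^\star$ it is at most $2n-2$ in both remaining cases. If $|\mathcal N|\ge2$, two columns vanish. If $\mathcal N=\{k\}$ and $\kappa_k=0$, the row of $p_k$ vanishes, while $\operatorname{rank}M=n-1$. ∎

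**Remark 5.2.** Unity power factor, adopted in [1] to simplify the zero dynamics calculations, is the singular case for the present question. If $|\mathcal N|\ge2$, every output $h(x)\in\mathbb R^{2n}$ with a vector relative degree at $x^\star$ has nontrivial zero dynamics. This remains true if $h$ uses measurements from the whole network.

### 5.2. Constant reactive power

Suppose that the controls $u_{q,k}$ enforce $i_{q,k}\equiv i_{q,k}^\star$ at every station. What remains is (2.3) with state $(\xi,i_d)$ and $n$ inputs.

**Proposition 5.3.** *Under (A1)–(A3), the network with all reactive currents held constant has no linearizing compensator at $x^\star$, regular or not.*

*Proof.* Assume that one exists.

*Step 1. The set of velocities contains segments.* This is the ruled manifold argument of Sluis and Rouchon [11, 12].

By the Brunovský form, the closed-loop state is a surjective linear function of finitely many derivatives of free signals $y_1,y_2,\dots$. On an open box of values of sufficiently many of these derivatives, one has $\xi=X$ and $i_d=I$. Here $X$ and $I$ are smooth, $X$ is a submersion, and $DX=F(X,I,i_q^\star)$.

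Let $r$ be the highest order for which some $\partial X/\partial y_j^{(r)}$ is not identically zero. At a point where this derivative is nonzero, vary $y_j^{(r+1)}$ alone. Then $X$ stays fixed and $DX$ moves affinely with nonzero speed. Since $X$ is an open map, each $\xi$ in some nonempty open set admits an arc $i_d(\tau)$ along which $F$ is affine in $\tau$ and not constant.

*Step 2. An invariant of each station.* Fix such a $\xi$, and write
$$v_k=\varrho_k\sin\theta_k,\qquad i_{d,k}=\varrho_k\sqrt{C_k/L_k}\,\cos\theta_k,\qquad \varrho_k^2:=\frac{2H_k-L_k(i_{q,k}^\star)^2}{C_k}.$$
Then
$$p_k=a_k\varrho_k\cos\theta_k+b_k\varrho_k\sin\theta_k+c_k\varrho_k^2\cos2\theta_k+\text{const},$$
where $a_k=V_k\sqrt{C_k/L_k}>0$, $b_k=-i_{dc,k}$ and $c_k=\frac12(G_k-R_kC_k/L_k)$.

Regard $v_k$ and $p_k$ as functions on the whole circle, with inner product $\frac1\pi\int_0^{2\pi}gh\,d\theta$. The squared distance from $v_k$ to $\mathrm{span}\{1,p_k\}$ is
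$$\Delta_k=\varrho_k^2\,\frac{a_k^2+c_k^2\varrho_k^2}{a_k^2+b_k^2+c_k^2\varrho_k^2}>0 .$$
It depends only on $(H_k,i_L)$ and is strictly increasing in $H_k$.

*Step 3. A segment forces the invariants to agree.* Along the arc, every $p_k$ is affine in $\tau$. By connectedness, so is every difference $v_l-v_k$. A constant $p_k$ forces a constant $\theta_k$, so some $p_k$ is not constant. For this $k$ and any $l\ne k$, there are constants $\alpha,\gamma$ such that, along the arc,
$$p_l=\alpha p_k+\text{const},\qquad v_l=v_k+\gamma p_k+\text{const}.\tag{5.1}$$

If $\alpha=0$, then $\theta_l$ is constant. In that case $v_k+\gamma p_k$ is constant on an interval of values of $\theta_k$, hence on the circle, contradicting $\Delta_k>0$. So $\alpha\ne0$.

Since $a_l\ne0$, both $\sin\theta_l$ and $\cos\theta_l$ are polynomials in $(p_l,v_l)$. By (5.1), $e^{\mathrm j\theta_l}=S(e^{\mathrm j\theta_k})$ for a Laurent polynomial $S$, where $\mathrm j^2=-1$. Because $|S|=1$ on an arc of the unit circle, $S(z)\bar S(1/z)=1$ identically, with $\bar S$ obtained by conjugating the coefficients. Thus $S$ is a monomial.

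The same holds with $k$ and $l$ exchanged, so the exponent of $S$ is $\pm1$. Therefore $\theta_l=\pm\theta_k+\text{const}$. With this substitution, (5.1) consists of identities between trigonometric polynomials, which must hold on the whole circle. They imply $\Delta_l=\Delta_k$.

Consequently $\Delta_1=\Delta_2$ on an open set of values of $\xi$. This is impossible, because $\Delta_1$ is strictly increasing in $H_1$ and $\Delta_2$ does not depend on $H_1$. ∎

### 5.3. The three-terminal benchmark

The benchmark of [1] is a chain of three stations with $V_k=130$ kV, $L_k=40$ mH and $R_k=0.01\ \Omega$, all at unity power factor. The eigenvalues of $-L_L^{-1}R_L$ are approximately $-6.91\cdot10^3$ and $-7.87\cdot10^3\ \mathrm s^{-1}$. Its five operating points give the following values.

| Direct currents $i_d^\star$ (A) | Negative $s_k$ ($10^3\ \mathrm s^{-1}$) |
|---|---|
| $(-1260,\ 900,\ 1000)$ | $-2.58$ |
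| $(-1588,\ 900,\ 1800)$ | $-2.05$ |
| $(-266,\ 500,\ -200)$ | $-12.22,\ -16.25$ |
| $(905,\ -400,\ -200)$ | $-8.13,\ -16.25$ |
| $(-849,\ 1300,\ -200)$ | $-3.83,\ -16.25$ |

By Proposition 3.1, none of them is resonant. At each one the benchmark is therefore locally linearizable by regular dynamic feedback. By Propositions 5.1 and 5.3, this cannot be done by static feedback, nor with the reactive powers kept at zero.

## 6. Conclusions and Future Perspectives

Near a nonresonant equilibrium with positive DC voltages, the zero dynamics of the averaged HVDC model can be removed entirely, apart from decoupled circulating currents. The price is a transient use of reactive power and, when two or more stations operate at unity power factor, a dynamic compensator.

The result is structural and local. The compensator of Section 4 is centralized, requires the model parameters and has very high order, and its domain of validity has not been estimated. It also leaves in place the zeros of prescribed outputs, such as the DC voltages.

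The compensator is not shown to be endogenous. Whether the network is flat, in the strict sense of [5], at a nonresonant equilibrium with $|\mathcal N|\ge2$ is therefore left open. So is the minimal order of a linearizing compensator, together with its dependence on the graph.

## References

[1] D. Zonetti, R. Ortega, A. Benchaib. Modeling and control of HVDC transmission systems: from theory to practice and back. *Control Engineering Practice* 45, 2015. arXiv:1406.4392.

[2] T.-S. Lee. Input-output linearization and zero-dynamics control of three-phase AC/DC voltage-source converters. *IEEE Trans. Power Electronics* 18, 2003.

[3] Y. Chen, J. Dai, G. Damm, F. Lamnabhi-Lagarrigue. Nonlinear control design for a multi-terminal VSC-HVDC system. *European Control Conference*, 2013.

[4] D. Zonetti, G. Bergna-Diaz, R. Ortega, N. Monshizadeh. PID passivity-based droop control of power converters: large-signal stability, robustness and performance. arXiv:2101.05047.

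[5] M. Fliess, J. Lévine, P. Martin, P. Rouchon. Flatness and defect of non-linear systems: introductory theory and examples. *Int. J. Control* 61, 1995.

[6] E. Song, A. F. Lynch, V. Dinavahi. Experimental validation of a flatness-based control for a voltage source converter. *American Control Conference*, 2007.

[7] A. Gensior, H. Sira-Ramírez, J. Rudolph, H. Güldner. On some nonlinear current controllers for three-phase boost rectifiers. *IEEE Trans. Industrial Electronics* 56, 2009.

[8] A. Kastner, L. Gröll, V. Hagenmeyer. Flatness of some DC microgrid topologies. Karlsruhe Institute of Technology, KITopen 1000167590.

[9] B. Charlet, J. Lévine, R. Marino. On dynamic feedback linearization. *Systems & Control Letters* 13, 1989.

[10] Y. J. Kaminski, J. Lévine, F. Ollivier. Intrinsic and apparent singularities in differentially flat systems, and application to global motion planning. *Systems & Control Letters* 113, 2018.

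[11] W. M. Sluis. A necessary condition for dynamic feedback linearization. *Systems & Control Letters* 21, 1993.

[12] P. Rouchon. Necessary condition and genericity of dynamic feedback linearization. *J. Mathematical Systems, Estimation, and Control*, 1994.

[13] J. Banecki. Retract rational varieties are uniformly retract rational. arXiv:2411.17892.

[14] A. Isidori. *Nonlinear Control Systems*, 3rd ed. Springer, 1995.

[15] M. Gromov. *Partial Differential Relations*. Springer, 1986.

[16] J.-M. Coron. *Control and Nonlinearity*. American Mathematical Society, 2007.

[17] M. Heymann. Comments on "On pole assignment in multi-input controllable linear systems". *IEEE Trans. Automatic Control* 13, 1968.

[18] B. Jakubczyk, W. Respondek. On linearization of control systems. *Bull. Acad. Polon. Sci. Sér. Sci. Math.* 28, 1980.
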